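# Covering without Recovering: Approximate Biclique Cover in the One-Side Stochastic Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the one-side stochastic model of Epasto and Upfal, $k$ hidden factors are assigned arbitrarily to the left nodes of a bipartite graph $G=(L,R,E)$ and independently at random to its right nodes. Two nodes are adjacent when they share a factor. Small biclique covers were known to be computable in this model when every left node has a constant number of factors. We allow an arbitrary left side and assume only that the factor probabilities are at least a positive constant. We give a polynomial time algorithm that, with high probability, covers $G$ with $\tilde O(\min\{k,\mathrm{bc}(G)^2\}+|R|^{2/3})$ bicliques, where $\mathrm{bc}(G)$ is the true optimum. The last term disappears if every left node has at least $|R|^{2/3}$ non-neighbors, times a polylogarithmic factor. In that case we also find $\tilde O(\mathrm{bc}(G))$ bicliques that cover all edges at all but $|L|$ right nodes. These guarantees apply to instances whose factors no procedure can recover. Our main tool is a trade-off between sample size and list size. If each left node has at most $f$ factors and misses a right node with probability at least $\delta$, then for every fixed $d\ge1$ about $\delta^{-(2d+1)}$ right nodes suffice to compute a list of $|L|\exp(O(f^{1/d}\log f))$ sets containing every factor. We show that the power $f^{1/d}$ is optimal, and that $\delta^{-3}$ is the threshold for lists of polynomial size.

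**Keywords:** biclique cover; Boolean matrix factorization; approximation algorithms; semi-random models; list recovery

## 1. Introduction

We study how much easier the minimum biclique cover problem becomes when one side of the graph is random.

A *biclique* of a bipartite graph $G=(L,R,E)$ is a pair $(S,V)$ with $S\subseteq L$, $V\subseteq R$ and $S\times V\subseteq E$. We write $\mathrm{bc}(G)$ for the least number of bicliques that together contain every edge. This is the Boolean rank of the adjacency matrix of $G$; see [1,2] for surveys. It is NP-hard to compute [3], and on graphs with $N$ nodes it is NP-hard to approximate within $N^{1-\epsilon}$ for every $\epsilon>0$ [4]. Under the Exponential Time Hypothesis, deciding whether $\mathrm{bc}(G)\le k$ requires a doubly exponential dependence on $k$ [5].

Epasto and Upfal [6] proposed a semi-random model to avoid these barriers. The graph is generated by $k$ factors. Each left node has an arbitrary set of at most $f$ factors, and each right node has a random set. For constant factor probabilities they find a cover with $O(k\log N)$ bicliques in time $N^{\alpha}$, where $\alpha$ grows exponentially with $f$. Under an additional inequality on the probabilities they find a cover with $k$ bicliques in time $O(k|L|^{f+1}|E|)$. Both running times are polynomial only for constant $f$.

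In learning theory the same distribution is called a two-layer OR network, and $f$ is its fan-in. Kearns et al. [7] and Kearns and Mansour [8] learn such networks when the fan-in is bounded. Nguyen and Zheng [9] show that the exact distribution determines the distinct factors, and Lin and Xu [10] characterize identifiability when factors may be dependent. Efficient algorithms for large fan-in, in this and related models, rely on structural conditions such as singly coupled quartets [11], random-like weights [12] or anchors [13].

Most of this work aims to recover the factors. We show that recovery from polynomially many observations can be impossible when $f$ is logarithmic, and that a small cover can be found nonetheless. To our knowledge, this is the first polynomial time algorithm for the model that handles an arbitrary left side with logarithmic $f$. It also appears to be the first whose guarantee is stated in terms of $\mathrm{bc}(G)$.

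### Motivation

In leukocyte antigen serology [14] and in Mod/Resc inference [15], edges record incompatibilities, and a biclique cover is a set of hidden causes that explains them. The aim is an explanation that is nearly as parsimonious as possible.

This raises two questions that [6] leaves open. First, is the problem tractable because the observations are independent, or because $f$ is constant? Second, can one compete with the most parsimonious explanation, and not only with the one that generated the data?

The two explanations can be far apart. Give each of $n$ left nodes its own $\log_2 n$ factors, each of probability $1/2$, and take $n^4$ right nodes. Then $k=n\log_2 n$. With high probability each right node has $O(\log n)$ non-neighbors, and so $\mathrm{bc}(G)=O(\log^2 n)$ by Lemma 4 below with the sides exchanged.

## 2. Overview of New Results

Throughout, $n=|L|$, $m=|R|$ and $N=n+m$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(1/N)$. The notation $\tilde O$ hides powers of $\log N$.

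### 2.1. The Model

**Problem 1** (One-side stochastic biclique cover). *An instance consists of arbitrary sets $L_1,\dots,L_k\subseteq L$ and probabilities $p_1,\dots,p_k\in(0,1)$. Each $v\in R$ receives factor $i$ with probability $p_i$, all choices being independent. A node $u\in L$ is adjacent to $v$ iff $u\in L_i$ for some factor $i$ of $v$. Given the graph and a number $0<p\le\min_i p_i$, find a small biclique cover.*

The sets $L_i$ may be nested or equal. The algorithm knows neither $k$ nor the $p_i$.

### 2.2. Covers

**Results 1** (Theorem 2). *Let $p$ be a constant. There are a threshold $\tau=O(m^{2/3}\log^2N)$ and a randomized polynomial time algorithm that, on every instance, w.h.p. outputs*

- *a cover with $O((k+\tau)\log N)$ bicliques;*
- *a cover with $O((\mathrm{bc}(G)+\log N)^2\log^2N+\tau\log N)$ bicliques;*
- *$O((\mathrm{bc}(G)+\log N)\log N)$ bicliques that cover all edges at all but $n(\tau+1)$ right nodes.*

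*If every left node has at least $\tau$ non-neighbors, the three bounds hold with $0$ in place of $\tau$.*

The last condition can be checked on the input. For constant $p$ it allows $\Theta(\log m)$ factors per left node. Nodes that violate it are adjacent to almost all of $R$, and the term $\tau$ pays for them.

The running time remains polynomial when $p\ge(\log N)^{-c}$ for a constant $c$. The exponent $2/3$ is then replaced by a larger constant below $1$, and the powers of $\log N$ increase.

As a consequence, for constant $p$ and any left side, polynomially many observations suffice to learn a nearly optimal dictionary that expresses most future observations exactly (Corollary 1).

### 2.3. Lists

For integers $d,f\ge1$ put
$$\Lambda_d(f)=\min\left\{2^f,\ (f+1)^{d f^{1/d}}\right\}.$$

**Results 2** (Theorem 1). *Fix $d\ge 1$. Suppose that each left node has at most $f$ factors and misses a right node with probability at least $\delta$. Then $O(\delta^{-(2d+1)}f^4p^{-2}\log N)$ right nodes suffice to compute w.h.p., in time $N^{O(d)}\Lambda_d(f)$, a list of at most $n\Lambda_d(f)$ sets that contains every non-empty $L_i$.*

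### 2.4. Limits

**Results 3** (Theorems 3 and 4). *Let all $p_i$ equal $1/2$, and fix $d\ge1$ and $\epsilon\in(0,1)$. With $\delta^{-(2d+2)+\epsilon}$ right nodes, some instances require lists of size $\exp(\Omega(f^{1/d}))$. In particular, no fixed power of $1/\delta$ suffices to recover the factors. With $\delta^{-3+\epsilon}$ right nodes, some instances require lists of size $N^{\Omega(\log\log N)}$.*

*If the $p_i$ may be polynomially small, no polynomial time algorithm finds covers of size $(\mathrm{bc}(G)+\log N)^{O(1)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

### 2.5. Relation to Known Techniques

Several ingredients have earlier sources. The plan of generating candidate bicliques and then solving a covering problem appears in [6,13]. Logarithms of probabilities of joint absence were used to obtain low-rank structure in [12]. Enumerating the Boolean vectors of a low-dimensional space underlies the algorithms of [5,16]. Our matrix $M_a$ is a localizing matrix in the sense of [17], and growing candidates one coordinate at a time is familiar from population recovery [18]. Lemma 3 is a noise-tolerant relative of known links between Hilbert functions, closures and shattering [19,20]. Lemma 4 is an argument of Alon [21], and our use of the ellipsoid method follows the round-or-cut scheme of [22].

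## 3. Listing the Factors

Let $F(u)=\{i:u\in L_i\}$, and for $T\subseteq L$ let $F(T)=\bigcup_{u\in T}F(u)$. For $v\in R$, let $Z(v)\subseteq L$ be the set of non-neighbors of $v$. Give factor $i$ the weight $w_i=-\ln(1-p_i)\ge p$, and write $w(J)=\sum_{i\in J}w_i$. Then
$$q(T):=\Pr[T\subseteq Z(v)]=e^{-w(F(T))}.\tag{1}$$
We abbreviate $q(\{u\})$ to $q(u)$. In this section we prove the following theorem.

**Theorem 1.** *For every integer $d\ge1$ there are a constant $C_d\ge6$ and a deterministic algorithm with the following property. Let $t=2d+1$, let $f\ge1$ be an integer, let $\delta\in(0,1)$, and suppose that*
$$m\ge C_d\,f^4p^{-2}\delta^{-t}\ln N.\tag{2}$$
*Then w.h.p. the following holds for every $A\subseteq L$ whose nodes all satisfy $|F(u)|\le f$ and $q(u)\ge\delta$. Given $G,A,f,p$, the algorithm runs in time $N^{O(d)}\Lambda_d(f)$ and outputs at most $n\Lambda_d(f)$ subsets of $A$, including every non-empty set $L_i\cap A$.*

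### Main Ideas

Consider first $d=1$ and fix a left node $a$. From the graph we can estimate, for all $u,u'$, the total weight of the factors shared by $a$, $u$ and $u'$. These numbers form a matrix of rank at most $f$, however large $k$ is. Its column space contains the indicator of every factor of $a$, and a space of dimension $f$ contains at most $2^f$ Boolean vectors.

The matrix may be very badly conditioned, so we do not try to compute its column space. We ask instead which Boolean vectors are close to a combination of columns with small coefficients. Every factor of $a$ passes this test, and few other vectors do.

For larger $d$ we index the matrix by sets of up to $d$ nodes. The rank is still at most $f$, and this forces the accepted vectors to have VC dimension at most $df^{1/d}$.

### 3.1. Estimating Intersections

Set
$$\eta=\frac1{8(f+1)},\qquad I(T)=w\Big(\bigcap_{u\in T}F(u)\Big).$$

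**Lemma 1.** *Assume (2), with $C_d$ large enough. One can compute from $G$ rational numbers $\hat I(T)$ such that w.h.p. $|\hat I(T)-I(T)|\le p\eta^2$ for every non-empty set $T$ of at most $t$ nodes that all satisfy $q(u)\ge\delta$.*

**Proof.** By inclusion–exclusion and (1),
$$I(T)=\sum_{\emptyset\ne T'\subseteq T}(-1)^{|T'|}\ln q(T').$$
Define $\hat I(T)$ by replacing $q(T')$ with the fraction $\hat q(T')$ of right nodes $v$ for which $T'\subseteq Z(v)$.

Let $\gamma=2^{-t-2}p\eta^2$. By (1) we have $q(T')\ge\delta^t$, so the Chernoff bound gives
$$\Pr\big[|\hat q(T')-q(T')|>\gamma q(T')\big]\le2e^{-\gamma^2m\delta^t/3}\le 2N^{-t-1}.$$
There are at most $N^t$ sets $T'$. Hence w.h.p. every logarithm has error at most $2\gamma$, and every $\hat I(T)$ has error at most $2^{t+1}\gamma=p\eta^2/2$. The other half of the allowed error absorbs rounding. □

For the rest of this section we assume the conclusion of Lemma 1. It does not depend on the choice of $A$.

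### 3.2. Admissible Sets

Let $\mathcal T$ be the family of non-empty subsets of $A$ of size at most $d$. For $X\subseteq L$ and $T\in\mathcal T$, let $\chi_X(T)=1$ if $T\subseteq X$ and $\chi_X(T)=0$ otherwise. For $a\in A$ define a $\mathcal T\times\mathcal T$ matrix by
$$M_a(T,T')=I(\{a\}\cup T\cup T')=\sum_{i\in F(a)}w_i\,\chi_{L_i}(T)\,\chi_{L_i}(T').\tag{3}$$
It has rank at most $f$. Let $\hat M_a$ be the same matrix with $\hat I$ in place of $I$.

For $X\subseteq P\subseteq A$, call $X$ *admissible for $(a,P)$* if there is $c\in\mathbb R^{\mathcal T}$ with
$$\|c\|_1\le\frac1{p\eta},\qquad |(\hat M_ac)(T)-\chi_X(T)|\le2\eta\quad\text{for all }T\in\mathcal T\text{ with }T\subseteq P.$$
This is a linear program of size $N^{O(d)}$. By Lemma 1,
$$\|c\|_1\le\frac1{p\eta}\quad\Longrightarrow\quad\|\hat M_ac-M_ac\|_\infty\le\eta.\tag{4}$$

**Lemma 2.** *If $i\in F(a)$ and $P\subseteq A$, then $L_i\cap P$ is admissible for $(a,P)$.*

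**Proof.** We use the perceptron argument [23]. In $\mathbb R^{F(a)}$ define
$$\varphi_T=\big(\sqrt{w_j}\,\chi_{L_j}(T)\big)_{j\in F(a)},\qquad\theta=e_i/\sqrt{w_i}.$$
Then $\langle\theta,\varphi_T\rangle=\chi_{L_i}(T)$ and $\|\varphi_T\|^2\le\lambda:=w(F(a))$. For $h=\sum_Tc_T\varphi_T$, Equation (3) gives $(M_ac)(T)=\langle h,\varphi_T\rangle$.

Start with $c=0$. While some $T$ has $|\langle\theta-h,\varphi_T\rangle|>\eta$, add $\pm\eta/\lambda$ to $c_T$, using the sign of this inner product. Each step decreases $\|\theta-h\|^2$ by at least $2\eta^2/\lambda-\eta^2/\lambda=\eta^2/\lambda$. The initial value is $1/w_i\le1/p$, so there are at most $\lambda/(p\eta^2)$ steps.

At the end, $\|c\|_1\le1/(p\eta)$ and $\|M_ac-\chi_{L_i}\|_\infty\le\eta$. The claim follows from (4). □

**Lemma 3.** *For every $a\in A$ and $P\subseteq A$, at most $\Lambda_d(f)$ sets are admissible for $(a,P)$.*

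**Proof.** Let $W$ be the column space of $M_a$, so $\dim W\le f$. By (4), for each admissible $X$ there is $y_X\in W$ with
$$|y_X(T)-\chi_X(T)|\le3\eta\quad\text{for all }T\in\mathcal T\text{ with }T\subseteq P.\tag{5}$$

We first show that at most $f$ nodes distinguish all admissible sets. The space $\{(y(\{u\}))_{u\in P}:y\in W\}$ has some dimension $r\le f$. Write a basis as the columns of a $P\times r$ matrix, and let $Q\subseteq P$ index $r$ rows whose determinant is largest in absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Thus
$$|y(\{u\})|\le\sum_{u'\in Q}|y(\{u'\})|\qquad(y\in W,\ u\in P).$$
Suppose that $X,X'$ are admissible and $X\cap Q=X'\cap Q$. By (5), $y_X-y_{X'}$ has absolute value at most $6\eta$ on the singletons of $Q$, and hence at most $6\eta f$ on those of $P$. Using (5) again,
$$|\chi_X(\{u\})-\chi_{X'}(\{u\})|\le6\eta(f+1)<1\qquad(u\in P).$$
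So $X=X'$. It remains to count the traces $X\cap Q$, and there are at most $2^f$ of them.

Now suppose that the traces shatter a set $Y\subseteq Q$ of size $x\ge d$. We claim that $\binom xd\le f$. Otherwise, choose distinct $d$-element subsets $T_0,\dots,T_f$ of $Y$ and admissible sets $X_j$ with $X_j\cap Y=T_j$. The matrix $(\chi_{X_j}(T_l))_{j,l}$ is the identity of order $f+1$. By (5), the matrix $(y_{X_j}(T_l))_{j,l}$ differs from it by at most $3\eta<1/(f+1)$ in each entry. It is therefore strictly diagonally dominant and invertible, which contradicts $\dim W\le f$.

Since $(x/d)^d\le\binom xd$, the traces have VC dimension at most $df^{1/d}$. By the Sauer–Shelah lemma [24], a family of VC dimension $x$ on at most $f$ points has at most $\sum_{j\le x}\binom fj\le(f+1)^x$ members. □

### 3.3. Algorithm

**Algorithm 1** ListFactors$(G,A,f,p)$

```
Order A as u_1, ..., u_|A| and compute the estimates of Lemma 1.
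for each a in A do
    List_a <- { empty set }
    for j = 1, ..., |A| do
        Replace each X in List_a by the two sets X and X ∪ {u_j}.
        Keep only the sets admissible for (a, {u_1, ..., u_j}).
    end for
end for
return the union of the lists List_a
```

**Proof of Theorem 1.** If $L_i\cap A\ne\emptyset$, take $a\in L_i\cap A$. By Lemma 2 and induction on $j$, the list of $a$ contains $L_i\cap\{u_1,\dots,u_j\}$ after step $j$. By Lemma 3, each list has at most $\Lambda_d(f)$ members after every step. The algorithm therefore solves at most $2n^2\Lambda_d(f)$ linear programs, each of size $N^{O(d)}$. □

## 4. Covering the Graph

Fix $d\ge1$ and $t=2d+1$. Let $f=\lceil p^{-1}\ln N\rceil$. If a smaller positive integer is known to bound every $|F(u)|$, it may be used as $f$ instead. Define
$$\kappa=C_df^4p^{-2}\ln N,\qquad\tau=2m^{1-1/t}\kappa^{1/t},\qquad D^*=\frac{\mathrm{bc}(G)+3\ln N}{p}.$$

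**Theorem 2.** *There is a randomized algorithm that runs in time $(N\Lambda_d(f))^{O(d)}$ and, on every instance of Problem 1, w.h.p. outputs*

*(a) a cover with $O((k+\tau)\log N)$ bicliques;*

*(b) a cover with $O((D^*\log N)^2+\tau\log N)$ bicliques;*

*(c) $O(D^*\log N)$ bicliques that cover all edges at all but $n(\tau+1)$ right nodes.*

*If every left node has at least $\tau$ non-neighbors, these bounds hold with $0$ in place of $\tau$.*

Three choices of parameters are of interest.

- For constant $p$, take $d=1$. Then $\Lambda_1(f)\le2N^{1/p}$ and $\tau=O(m^{2/3}\log^{5/3}N)$, which gives Results 1.
- For $p\ge(\log N)^{-c}$, take an integer $d>c+1$. Then $\Lambda_d(f)=N^{o(1)}$, so the time is polynomial, and $\tau=\tilde O(m^{1-1/t})$.
- In the setting of [6], $f$ is constant and the $p_i$ lie in a fixed closed subinterval of $(0,1)$. If $m\ge C\log N$ for a large constant $C$, then w.h.p. every left node has at least $\tau$ non-neighbors. Part (a) with $d=1$ gives the $O(k\log N)$ cover of [6], and the exponent of the running time no longer depends on $f$ or on the $p_i$.

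### Main Ideas

Left nodes with few non-neighbors are handled directly. For the others, Theorem 1 supplies a list, and part (a) follows by greedy set cover.

To compete with $\mathrm{bc}(G)$ we must merge many listed sets into one biclique. A non-edge $(u,v)$ certifies that $v$ lacks every factor of $u$, and each factor certified to be absent makes the observed graph less likely. On the other hand, few graphs have a small cover. So if $\mathrm{bc}(G)$ is small, every induced subgraph certifies few absences.

We write this property as a linear program over the list. Its solutions split the non-edges into two kinds. Those of the first kind involve few listed sets per right node, and those of the second kind involve few right nodes per left node. Sampling sets and right nodes together avoids both kinds.

### 4.1. Nodes with Few Non-Neighbors

Let $A$ be the set of left nodes with at least $\tau$ non-neighbors.

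**Lemma 4.** *For any real $\alpha\ge1$ one can sample a biclique that contains each edge $(u,v)$ with probability at least $1/(e(\alpha+1))$, provided that $u$ has at most $\alpha$ non-neighbors.*

**Proof.** Pick each right node independently with probability $1/(\alpha+1)$, and take the picked nodes together with their common neighbors. The edge is covered when $v$ is picked and no non-neighbor of $u$ is. Finally, $(1-1/(\alpha+1))^\alpha\ge1/e$. □

If a random biclique contains each edge of some set with probability at least $\pi$, then $\lceil3\pi^{-1}\ln N\rceil$ independent copies w.h.p. cover that set. Hence the edges at $L\setminus A$ are covered by $O(\tau\log N)$ bicliques.

If $\tau>m$, then $A=\emptyset$, part (c) is vacuous, and Theorem 2 follows. So assume $\tau\le m$. Then $\kappa\le m$, and therefore $\tau\ge2\kappa\ge12\ln N$.

Put $\delta=\tau/(2m)$. A node with $q(u)<\delta$ has fewer than $\tau/2$ non-neighbors in expectation, so it lies in $A$ with probability at most $e^{-\tau/6}\le N^{-2}$. Thus w.h.p. every $u\in A$ has $q(u)\ge\delta\ge1/N$. By (1), such a node has at most $p^{-1}\ln N$ factors, so $|F(u)|\le f$.

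Since $m\delta^t=\kappa$, Theorem 1 applies. From now on $\mathcal L$ is the resulting list, and we assume that it contains every non-empty $L_i\cap A$.

### 4.2. A Lower Bound on the Optimum

**Lemma 5.** *W.h.p., for all $U\subseteq L$ and $V\subseteq R$,*
$$\sum_{v\in V}w\big(F(U\cap Z(v))\big)\le(|U|+|V|)\,(\mathrm{bc}(G)+3\ln N).$$

**Proof.** Fix non-empty $U,V$ and let $s=|U|+|V|\ge2$. For a bipartite graph $H$ on $(U,V)$, let $Z_H(v)$ be the set of non-neighbors of $v$ in $H$, and put
$$\sigma(H)=\sum_{v\in V}w(F(Z_H(v))).$$
By (1) and the independence of the right nodes, $\Pr[G[U,V]=H]\le e^{-\sigma(H)}$.

Call $H$ *bad* if $\sigma(H)>s(\mathrm{bc}(H)+3\ln N)$. A biclique is specified by $s$ bits, so at most $2^{js}$ graphs $H$ have $\mathrm{bc}(H)=j$. Therefore
$$\Pr[G[U,V]\text{ is bad}]\le\sum_{j\ge0}2^{js}e^{-js}N^{-3s}\le3N^{-3s}.$$
There are at most $N^s$ pairs $(U,V)$ of total size $s$. By a union bound, w.h.p. no induced subgraph is bad. The lemma follows because $\mathrm{bc}(G[U,V])\le\mathrm{bc}(G)$. □

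For $x\in[0,1]^{\mathcal L}$, $U\subseteq A$ and $v\in R$, define the *load*
$$\ell_x(U,v)=\sum_{S\in\mathcal L:\ S\cap U\cap Z(v)\ne\emptyset}x_S.$$
For an integer $D\ge1$, let $\mathcal P_D$ be the polytope of all $x\in[0,1]^{\mathcal L}$ such that
$$\sum_{S\ni u,\ S\cap Z(v)=\emptyset}x_S\ge1\qquad\text{for every edge }(u,v)\text{ with }u\in A,\tag{6}$$
$$\sum_{v\in V}\ell_x(U,v)\le D(|U|+|V|)\qquad\text{for all }U\subseteq A,\ V\subseteq R.\tag{7}$$

**Lemma 6.** *If the conclusion of Lemma 5 holds and $D\ge D^*$, then $\mathcal P_D\ne\emptyset$.*

**Proof.** Let $x_S=1$ if $S$ is a non-empty set of the form $L_i\cap A$, and $x_S=0$ otherwise. The endpoints of an edge $(u,v)$ share a factor $i$, and then $u\in L_i$ and $L_i\cap Z(v)=\emptyset$. This gives (6). Moreover,
$$\ell_x(U,v)\le|F(U\cap Z(v))|\le w(F(U\cap Z(v)))/p,$$
so Lemma 5 gives (7). □

### 4.3. Rounding

Let $\alpha\ge0$ and $\beta\ge1$. Call a pair $(U,V)$, with $U\subseteq A$ and $V\subseteq R$, *$(\alpha,\beta)$-good for $x$* if
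$$\sum_{v\in V}\big(\ell_x(U\cup\{u\},v)-\ell_x(U,v)\big)\le\alpha\quad\text{for all }u\in A,$$
and $\ell_x(U,v)\le\beta$ for all $v\in V$.

**Lemma 7.** *Suppose that $x\in[0,1]^{\mathcal L}$ satisfies (6) and that $(U,V)$ is $(\alpha,\beta)$-good for $x$. Then one can sample a biclique of $G$ that contains each edge between $A$ and $V$ with probability at least $1/(16e\beta(2\alpha+1))$.*

**Proof.** Say that $S$ *blocks* $v$ if $S\cap U\cap Z(v)\ne\emptyset$. Independently, mark each $S\in\mathcal L$ with probability $x_S/(2\beta)$, and pick each $v\in V$ with probability $\rho=1/(2\alpha+1)$. Let $V'$ consist of the picked nodes that no marked set blocks. Output $V'$ together with its common neighbors.

Fix an edge $(u,v)$ with $u\in A$ and $v\in V$. For $S\ni u$ let
$$E_S=\{v'\in V:\ u\in Z(v')\text{ and }S\text{ does not block }v'\}.$$
If $v'\in E_S$, then $S$ contributes to $\ell_x(U\cup\{u\},v')$ but not to $\ell_x(U,v')$. Hence $\sum_{S\ni u}x_S|E_S|\le\alpha$, and the sets $S\ni u$ with $|E_S|>2\alpha$ have total $x$-value at most $1/2$. By (6), the family
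$$\mathcal G=\{S\ni u:\ S\cap Z(v)=\emptyset,\ |E_S|\le2\alpha\}$$
has total $x$-value at least $1/2$.

Some member of $\mathcal G$ is marked with probability at least $1-e^{-1/(4\beta)}\ge1/(8\beta)$. Since $\ell_x(U,v)\le\beta$, with probability at least $1/2$ no set that blocks $v$ is marked. These two events are independent, because no member of $\mathcal G$ blocks $v$.

Fix marks for which both events occur, and fix a marked $S\in\mathcal G$. We have $v\notin E_S$, since $u$ is adjacent to $v$. With probability $\rho(1-\rho)^{|E_S|}\ge\rho/e$, the node $v$ is picked and no node of $E_S$ is.

In that case $v\in V'$. Every non-neighbor of $u$ in $V$ is either blocked by $S$ or lies in $E_S$, so it is not in $V'$. Thus the biclique contains $(u,v)$. □

There are exponentially many constraints (7). The next lemma shows that we need only test those that arise in the rounding.

**Lemma 8.** *Given a rational vector $x$ and an integer $D\ge1$, in polynomial time one can either find a constraint of $\mathcal P_D$ that $x$ violates, or verify that $x\in[0,1]^{\mathcal L}$ satisfies (6) and find both of the following:*

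*(i) a partition of $R$ into at most $1+\log_2m$ sets $V_j$, and sets $U_j$, such that each $(U_j,V_j)$ is $(2D,4D)$-good for $x$;*

*(ii) a set $V^\circ\subseteq R$ that omits at most $n$ nodes and such that $(A,V^\circ)$ is $(0,2D)$-good for $x$.*

**Proof.** Check the bounds $0\le x_S\le1$ and the constraints (6) directly.

For (ii), let $V^\circ=\{v:\ell_x(A,v)\le2D\}$. Then $(A,V^\circ)$ is $(0,2D)$-good. If $V^\circ$ omits at least $n$ nodes, any $n$ of them have total load more than $2Dn\ge D(|A|+n)$, and we have found a violation of (7).

For (i), let $V$ be the set of right nodes not yet assigned to a part. Start with $U=\emptyset$. While adding some $u\in A$ to $U$ would increase
$$\Phi=\sum_{v\in V}\ell_x(U,v)$$
by more than $2D$, add it. At the end, $\Phi\ge2D|U|$.

Test (7) for this pair $(U,V)$, and return the constraint if it fails. If it holds, then $2D|U|\le D(|U|+|V|)$. Hence $|U|\le|V|$ and $\Phi\le2D|V|$, so at least half of the nodes of $V$ have $\ell_x(U,v)\le4D$.

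These nodes form the next part $V_j$, with $U_j=U$. Increments of the load are non-negative, so the stopping rule shows that $(U_j,V_j)$ is $(2D,4D)$-good. Each round at least halves $|V|$. □

### 4.4. Algorithm

We use the following standard fact [25, Chapter 6]. Given a separation oracle for a rational polytope, the ellipsoid method finds a point of the polytope or reports that it is empty. Its running time is polynomial in the dimension and in the maximum encoding length of a constraint.

**Algorithm 2** CoverOneSideRandom$(G,p)$

```
— Step 1 —
A <- the left nodes with at least τ non-neighbors.
Cover the edges at the other left nodes using Lemma 4.
— Step 2 —
List <- ListFactors(G, A, f, p).
— Step 3: output (a) —
Cover the edges at A greedily, using for each listed set S the
biclique formed by S and its common neighbors.
— Step 4: outputs (b) and (c) —
for D = 1, 2, 3, ... do
    Run the ellipsoid method on P_D, applying Lemma 8 to each query
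    point and to the point returned, if there is one.
    Leave the loop as soon as Lemma 8 produces (i) and (ii).
end for
Apply Lemma 7 repeatedly to the good pairs of (i) and (ii).
```

**Proof of Theorem 2.** Assume the high probability events of Section 4.1 and Lemma 5.

*Part (a).* At most $k$ of the bicliques considered in Step 3, namely those given by the sets $L_i\cap A$, cover all edges at $A$. Greedy set cover therefore uses $O(k\log N)$ bicliques. Step 1 adds $O(\tau\log N)$.

*Termination of Step 4.* As long as Lemma 8 returns violated constraints, it acts as a separation oracle for $\mathcal P_D$. If $D\ge D^*$, the polytope is non-empty by Lemma 6. Then either Lemma 8 produces (i) and (ii) at some query, or the ellipsoid method returns a point of $\mathcal P_D$, at which Lemma 8 must produce them. So the loop ends with $D\le\lceil D^*\rceil$.

*Part (b).* By Lemma 7, the edges between $A$ and each $V_j$ are w.h.p. all covered using $O(D^2\log N)$ bicliques per part. There are $O(\log N)$ parts, and Step 1 covers the remaining edges.

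*Part (c).* By Lemma 7, $O(D\log N)$ bicliques w.h.p. cover the edges between $A$ and $V^\circ$. Add the biclique formed by $L\setminus A$ and its common neighbors. It omits at most $n\tau$ right nodes, and $V^\circ$ omits at most $n$.

If $A=L$, none of the terms involving $\tau$ arises.

*Time complexity.* The list has at most $n\Lambda_d(f)$ members. Since $\kappa\le m$, we have $1/p\le N$, and so $D^*=N^{O(1)}$. The constraints of $\mathcal P_D$ have integer coefficients bounded by $N^{O(1)}$. The stated time bound follows. On the exceptional events we stop the algorithm if it exceeds this bound. □

### 4.5. Future Observations

A *dictionary* is a family of subsets of $L$. It *expresses* a set if that set is a union of some of its members. Let $K\le k$ be the least size of a dictionary that expresses every possible neighborhood of a right node.

**Corollary 1.** *Let $p$ be a constant and $\epsilon\in(0,1/2)$. For every instance, $O((n/\epsilon)^4)$ observations and time $(n/\epsilon)^{O(1)}$ suffice to compute w.h.p. a dictionary of size*
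$$O\big((K+\log(n/\epsilon))\log(n/\epsilon)\big)$$
*that expresses the neighborhood of a fresh right node with probability at least $1-\epsilon$.*

**Proof.** Take $d=1$ and $m=\lceil C(n/\epsilon)^4\rceil$, with $C=C(p)$ large enough that $n(\tau+1)\le\epsilon m/2$. We always have $\mathrm{bc}(G)\le K$. So the left sides of the bicliques in Theorem 2(c) form a dictionary of the stated size, and it expresses all but an $\epsilon/2$ fraction of the observations. If it has more than $n$ members, replace it with the $n$ singletons.

There are at most $2^{n(n+1)}$ dictionaries with at most $n$ members. By Hoeffding's inequality, the probability that one of them has true error above $\epsilon$ and empirical error at most $\epsilon/2$ is at most $2^{n(n+1)}e^{-\epsilon^2m/2}=O(1/N)$. □

## 5. Limits

### 5.1. Lower Bounds on the List Size

**Theorem 3.** *Fix $\epsilon\in(0,1)$, and let $t=2$ or $t=2d+1$ with $d\ge1$. There are constants $C,c>0$ such that the following holds for infinitely many $f$ and every $p\in(0,1)$ with $pf\ge C\ln f$.*

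*Let $\delta=(1-p)^f$ and $m\le\delta^{-(t+1)+\epsilon}$. Consider the instances with $n\le f^2$ in which all $p_i$ equal $p$ and every left node has exactly $f$ factors. Suppose that a procedure, not necessarily efficient, outputs at most $\Lambda$ sets, and that on each such instance its output includes all non-empty $L_i$ with probability at least $1/2$. Then*
$$\ln\Lambda\ge cf\ln f\quad\text{if }t=2,\qquad\ln\Lambda\ge cf^{1/d}\quad\text{if }t=2d+1.$$

The idea is to give each left node many private factors. Then $t+1$ nodes are almost never absent together, so only statistics of order at most $t$ are visible.

**Lemma 9.** *Consider two instances on the same $n$ left nodes, with absence probabilities $q$ and $q'$. Suppose that $q(T)=q'(T)$ whenever $|T|\le t$, and that $q(T),q'(T)\le\rho^{|T|}$ for all $T$, where $2n\rho\le1/2$. Then the two random graphs are at total variation distance at most $m(2n\rho)^{t+1}$.*

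**Proof.** By inclusion–exclusion, $\Pr[Z(v)=X]=\sum_{T\supseteq X}(-1)^{|T\setminus X|}q(T)$. So the two laws of $Z(v)$ are at total variation distance at most
$$\frac12\sum_T2^{|T|}\,|q(T)-q'(T)|\le\frac12\sum_{j>t}(2n\rho)^j\le(2n\rho)^{t+1}.$$
The $m$ right nodes are independent, and the lemma follows. □

**Proof of Theorem 3.** We first construct a random family of *core* factors with three properties:

1. Every node lies in exactly $g$ core factors.
2. For $|T|\le t$, the number of core factors that meet $T$ does not depend on the random choice.
3. The first core factor is uniformly distributed over some collection of $B$ sets.

For $t=2$, take the lines of a projective plane of prime order $r$, and permute its $n=r^2+r+1$ points at random. Here $g=r+1$, and any two points meet exactly $2r+1$ lines. Also $B=\binom n{r+1}\ge r^{r+1}$.

For $t=2d+1$, let $n=2^j-1\ge t$. Alon, Babai and Itai [26] construct a multiset of $2(n+1)^d$ vectors in $\mathbb F_2^n$ that is uniformly distributed on every $t$ coordinates. Add one uniformly random vector to all of them, and take the supports as the core factors. Here $g=(n+1)^d$, a set $T$ with $|T|\le t$ meets exactly $2g(1-2^{-|T|})$ core factors, and $B=2^n$.

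Let $s=\lceil2(t+1)/\epsilon\rceil$. Give each node $(s-1)g$ further factors that contain only that node. Then every node has $f=sg$ factors, and $n\le f^2$. The private factors ensure that $q(T)\le\rho^{|T|}$ with $\rho=\delta^{1-1/s}$.

Since $\delta\le e^{-pf}\le f^{-C}$, for large $C$ we have $2n\rho\le1/2$ and
$$m(2n\rho)^{t+1}\le(2f^2)^{t+1}\delta^{\epsilon/2}\le\frac1{10}.$$

Fix one outcome of the core as a reference instance, and run the procedure on its graph. By property 2 and Lemma 9, for every outcome of the core, its first factor is empty or listed with probability at least $1/2-1/10$. Averaging over the core and using property 3 gives $(\Lambda+1)/B\ge2/5$.

Finally, $r=f/s-1$ in the first construction and $n=(f/s)^{1/d}-1$ in the second. □

To obtain Results 3, take $p=1/2$ and $m=\lfloor\delta^{-(t+1)+\epsilon}\rfloor$, so that $N=2^{\Theta(f)}$.

For $t=2$ the lower bound is $N^{\Omega(\log\log N)}$. By contrast, Theorem 1 gives lists of size $n/\delta$ from $\tilde O(\delta^{-3})$ right nodes. So the exponent $3$ is the threshold for polynomial lists.

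For $t=2d+1$ the lower bound matches Theorem 1 up to a factor $\log f$ in the exponent, and up to a constant factor when $d=1$. These instances have only $O(f)$ distinct factors, far fewer than the required list size, so their factors cannot be recovered. Yet w.h.p. each of their left nodes has at least $m^{2/3+\Omega(1)}$ non-neighbors. Results 1 therefore applies to them with no additive term.

### 5.2. Small Probabilities

A bound in terms of $\mathrm{bc}(G)$ alone requires some lower bound on the $p_i$.

**Theorem 4.** *Let $c\ge1$ be a constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm w.h.p. finds a cover of size $O((\mathrm{bc}(G)+\log N)^c)$ on all instances with $p_1=\dots=p_k=1/k$, even when $q(u)\ge1/4$ for every $u$.*

**Proof.** Let $H=(L,[k],E_H)$ be any bipartite graph with $h$ nodes and $k\ge2$. Let $L_i$ be the neighborhood of $i$ in $H$, and generate $G$ with $p_i=1/k$ and $m=h^2$. Then $q(u)\ge(1-1/k)^k\ge1/4$.

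A right node receives factor $i$ and no other with probability at least $1/(ek)$. So w.h.p. $G$ contains an induced copy of $H$, whose position the reduction knows. Any cover of $H$ gives a cover of $G$ of the same size: replace $(S,J)$ by $S$ and all right nodes that have a factor in $J$. Hence $\mathrm{bc}(G)\le b:=\mathrm{bc}(H)$.

Restrict the algorithm's cover to the copy of $H$, or use at most $h$ stars if that is smaller. The resulting cover of $H$ has size
$$O\big(\min\{(b+\log N)^c,\ h\}\big)=O\big((b+\log h)\,h^{1-1/c}\big).$$
This approximates $\mathrm{bc}(H)$ within $O(h^{1-1/c}\log h)$, which is NP-hard by [4]. □

The same calculation shows that the guarantee of Theorem 2(b) is out of reach on worst-case graphs, under the same complexity assumption. This remains true when every left node has many non-neighbors, since adding isolated right nodes does not change the cover number.

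## 6. Conclusions

For factor probabilities bounded below by a constant, we have shown that the one-side stochastic model admits small covers in polynomial time with no structural assumption on the left side. The number of bicliques is nearly linear in the number of generating factors and nearly quadratic in the true optimum. The only additional cost is a term $\tilde O(|R|^{2/3})$ for left nodes that are adjacent to almost everything. The factors need not be recoverable, because a short list containing them is enough.

Three questions remain open. We do not know whether the additive term is necessary for covering: Theorem 3 shows only that the exponent $2/3$ cannot be improved by listing all the factors. We do not know whether $\mathrm{bc}(G)^2$ can be replaced by $\mathrm{bc}(G)$ without discarding any right node. Finally, Theorem 4 does not exclude covers of size $\tilde O(k)$ when the probabilities are polynomially small and left nodes have polynomially many factors.

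## References

1. Miettinen, P.; Neumann, S. Recent developments in Boolean matrix factorization. *arXiv* **2020**, arXiv:2012.03127.
2. Parnas, M. Mathematical and computational perspectives on the Boolean and binary rank and their relation to the real rank. *arXiv* **2026**, arXiv:2601.13900.
3. Orlin, J. Contentment in graph theory: Covering graphs with cliques. *Indag. Math.* **1977**, *80*, 406–424.
4. Chalermsook, P.; Heydrich, S.; Holm, E.; Karrenbauer, A. Nearly tight approximability results for minimum biclique cover and partition. In Proceedings of ESA, 2014; pp. 235–246.
5. Chandran, S.; Issac, D.; Karrenbauer, A. On the parameterized complexity of biclique cover and partition. In Proceedings of IPEC, 2016.
6. Epasto, A.; Upfal, E. Efficient approximation for restricted biclique cover problems. *Algorithms* **2018**, *11*, 84.
7. Kearns, M.; Mansour, Y.; Ron, D.; Rubinfeld, R.; Schapire, R.; Sellie, L. On the learnability of discrete distributions. In Proceedings of STOC, 1994; pp. 273–282.
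8. Kearns, M.; Mansour, Y. Exact inference of hidden structure from sample data in noisy-OR networks. In Proceedings of UAI, 1998; arXiv:1301.7391.
9. Nguyen, H.; Zheng, R. Binary independent component analysis with OR mixtures. *IEEE Trans. Signal Process.* **2011**, *59*, 3168–3181.
10. Lin, M.; Xu, G. Characterizing identifiability in Boolean factor models. *arXiv* **2026**, arXiv:2610.02682.
11. Jernite, Y.; Halpern, Y.; Sontag, D. Discovering hidden variables in noisy-or networks using quartet tests. In Proceedings of NIPS, 2013.
12. Arora, S.; Ge, R.; Ma, T.; Risteski, A. Provable learning of noisy-or networks. In Proceedings of STOC, 2017; arXiv:1612.08795.
13. Balcan, M.-F.; Blum, A.; Vempala, S. Efficient representations for life-long learning and autoencoding. In Proceedings of COLT, 2015; arXiv:1411.1490.
14. Nau, D.S.; Markowsky, G.; Woodbury, M.A.; Amos, D.B. A mathematical analysis of human leukocyte antigen serology. *Math. Biosci.* **1978**, *40*, 243–270.
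15. Nor, I.; Hermelin, D.; Charlat, S.; Engelstadter, J.; Reuter, M.; Duron, O.; Sagot, M.F. Mod/Resc parsimony inference: Theory and application. *Inf. Comput.* **2012**, *213*, 23–32.
16. Slawski, M.; Hein, M.; Lutsik, P. Matrix factorization with binary components. In Proceedings of NIPS, 2013.
17. Lasserre, J.B. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* **2001**, *11*, 796–817.
18. Dvir, Z.; Rao, A.; Wigderson, A.; Yehudayoff, A. Restriction access. In Proceedings of ITCS, 2012; pp. 19–33.
19. Nie, Z.; Wang, A.Y. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory Ser. A* **2015**, *134*, 196–220.
20. Moran, S.; Rashtchian, C. Shattered sets and the Hilbert function. In Proceedings of MFCS, 2016.
21. Alon, N. Covering graphs by the minimum number of equivalence relations. *Combinatorica* **1986**, *6*, 201–206.
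22. Carr, R.D.; Fleischer, L.K.; Leung, V.J.; Phillips, C.A. Strengthening integrality gaps for capacitated network design and covering problems. In Proceedings of SODA, 2000; pp. 106–115.
23. Novikoff, A.B.J. On convergence proofs on perceptrons. In Proceedings of the Symposium on the Mathematical Theory of Automata, 1962; pp. 615–622.
24. Sauer, N. On the density of families of sets. *J. Combin. Theory Ser. A* **1972**, *13*, 145–147.
25. Grötschel, M.; Lovász, L.; Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*; Springer: Berlin, Germany, 1988.
26. Alon, N.; Babai, L.; Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* **1986**, *7*, 567–583.
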